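# A Short Proof of Subquadratic Overparameterization for Shallow Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Song, Ramezani-Kebrya, Pethick, Eftekhari and Cevher showed that gradient descent on both layers of a shallow network fits $n$ well-spread data points at a linear rate with $\tilde\Omega(n^{3/2})$ parameters. We give a short, self-contained proof of their theorem. It consists of an induction on the iterates, a telescoping sum for a product of random contractions, and a Cauchy–Schwarz inequality against Hermite polynomials of a single degree. It uses no Jacobian, truncation or matrix concentration inequality. The activation need only be Lipschitz, and the initialization of the output layer needs no analysis. A few more lines remove the assumption that the output layer stays bounded, at nearly linear width.

## 1 Introduction

The training loss of a neural network is nonconvex, yet gradient descent drives it to zero when the network is wide enough. For a network with $d_0$ inputs and $d_1$ hidden nodes, with both layers trained, Song et al. [1, Theorem 3] give the sufficient width

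$$
d_1=\tilde\Omega\left(\xi\,\frac{\sigma_{\max}(X)^2\sqrt n}{\sigma_{\min}(X^{*t})^3}\right). \tag{1}
$$

Here $X$ is the data matrix, $X^{*t}$ is its Khatri–Rao power, $n\simeq d_0^t$, and $\xi$ is independent of $d_0$ and $n$. For well-spread data this amounts to $d_0d_1=\tilde\Omega(n^{3/2})$.

Two routes to results of this kind are relevant here.

- The proof in [1] develops a convergence theory for compositions with a Lipschitz Jacobian. It then estimates both ends of the spectrum of the hidden features, the norm of the output layer, and the initial loss.
- The simplest route we know is that of Nguyen [2], who tracks the hidden features instead of the Jacobian and obtains width $n^2$ under LeCun initialization. This route still needs estimates on the random output layer. It also imports a lower bound on the smallest singular value of the features. Such bounds are proved by Hermite expansion, truncation and the matrix Chernoff inequality [3, 4], whose standard proof rests on Lieb's concavity theorem [5].

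We keep Nguyen's viewpoint on the dynamics and replace the probabilistic part by two elementary lemmas. Table 1 compares the ingredients.

### 1.1 Summary of contributions

- We bound the smallest singular value of a matrix with independent rows by a telescoping sum and Markov's inequality. The rows may be unbounded, so nothing is truncated.
- We verify the hypothesis of this bound from one Hermite coefficient of the activation.
- We show that the crudest bound on the initial loss already yields (1). The assumptions in [1] on second derivatives, on the scaling of the activation, and on the distribution of the output layer all drop out.

As in [1], the form (1) concerns $t\ge2$ and treats the variance of the first layer as a constant. Our theorem has explicit constants for every $t$ and every variance. Section 5 shows that neither convention can simply be removed from the statement in [1].

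### 1.2 Further related work

**Table 1.** Ingredients of the proofs.

| Step | Song et al. [1] | Nguyen [2], with [3, 4] | This paper |
|---|---|---|---|
| Descent | Lipschitz Jacobian | Splitting of the residual | The same splitting |
| One neuron | Hermite series, two-sided bounds | Hermite series | One coefficient |
| Many neurons | Truncation, Gaussian concentration | Truncation, matrix Chernoff | Markov's inequality |
| Initial output layer | Operator norm, Hoeffding | Operator norm, concentration of the loss | Not needed |

Theorem 1 is a streamlined two-layer version of [2, Theorem 2.2]. Bounding the length of a trajectory by the decrease of the square root of the loss is Łojasiewicz's argument, also used in [1, 7]. The link between Hermite coefficients and Khatri–Rao powers is taken from [3, Appendix H].

The contractions in Lemma 1 are those of the normalized least-mean-squares filter, a damped Kaczmarz method. Their decay in mean square follows the argument of Strohmer and Vershynin [8]; see also [9]. The telescoping inequality is an energy estimate of a kind familiar in adaptive filtering [10], where the relation between contraction and persistent excitation is classical [11]. As a statement, Lemma 1 is a logarithm weaker than what matrix Chernoff gives. Our contribution is to use these ideas in place of truncation and matrix Chernoff, which remain the usual tools for random features [6].

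Razborov [12] obtained nearly linear width for ReLU networks on uniformly random inputs when the output layer is trained sufficiently faster than the hidden layer. After rescaling, his setting overlaps with that of Theorem 3.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The numbers $\sigma_{\min}(A)$ and $\sigma_{\max}(A)$ are the minimum and maximum of $\|Au\|$ over unit vectors $u$. The symbol $\odot$ is the entrywise product, and $\preceq$ is the positive semidefinite order. If $X$ has columns $x_i$, then $X^{*t}$ has columns $x_i^{\otimes t}$, so its Gram matrix is $(X^\top X)^{\odot t}$. The symbols $\tilde\Omega$, $\lesssim$ and $\simeq$ hide constants and logarithms.

## 2 Problem, definitions, and assumptions

Let $X\in\mathbb R^{d_0\times n}$ hold the inputs and $Y\in\mathbb R^{d_2\times n}$ the labels. For $\Theta=(W,V)\in\mathbb R^{d_1\times d_0}\times\mathbb R^{d_2\times d_1}$, the loss is

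$$
h(\Theta)=\|V\phi(WX)-Y\|^2,
$$

where $\phi$ acts entrywise.

**Assumption 1 (Activation).** The function $\phi$ is $L$-Lipschitz and $\phi(0)=0$.

We write $\dot\phi$ for the derivative. Where it does not exist, we assign it any value in $[-L,L]$. Put

$$
F_k=\phi(W_kX),\qquad R_k=V_kF_k-Y,\qquad r_k=\|R_k\|,\qquad a=L\,\sigma_{\max}(X).
$$

Gradient descent with learning rate $\eta$ is the iteration

$$
V_{k+1}=V_k-2\eta R_kF_k^\top,\qquad
W_{k+1}=W_k-2\eta\big(\dot\phi(W_kX)\odot V_k^\top R_k\big)X^\top .
$$

The update of the hidden layer enters the proof only through two immediate bounds:

$$
\|W_{k+1}-W_k\|\le 2\eta a\,\sigma_{\max}(V_k)\,r_k,\qquad
\|F_{k+1}-F_k\|\le a\|W_{k+1}-W_k\|. \tag{2}
$$

## 3 Gradient descent

While $F_k$ has a large smallest singular value, each step of $V$ reduces the residual in proportion to its length. The steps therefore have a small sum, which keeps $F_k$ near $F_0$. The following deterministic result makes this precise; see Appendix A for the proof.

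**Theorem 1 (Gradient descent).** *Let Assumption 1 hold, let $\mu=\sigma_{\min}(F_0)>0$, and let $0<\eta\le 1/(5\sigma_{\max}(F_0)^2)$. Suppose that $\chi\ge0$ satisfies*

$$
4a\chi\le\mu,\qquad 32a^2\chi r_0\le\mu^3, \tag{3}
$$

*and that either*

*(a) $\sigma_{\max}(V_k)\le\chi$ for all $k\ge0$, or*

*(b) $\sigma_{\max}(V_0)+8r_0/\mu\le\chi$.*

*Then, for all $k\ge0$,*

$$
r_k\le\Big(1-\frac{\eta\mu^2}{8}\Big)^k r_0,\qquad
\sum_{j\ge k}\|\Theta_{j+1}-\Theta_j\|\le\frac{12\,r_k}{\mu}. \tag{4}
$$

*In particular, $\Theta_k$ converges exponentially fast to a global minimizer with zero loss.*

Alternative (a) is the boundedness assumption of [1]. Alternative (b) is not needed for the main theorem.

## 4 Shallow neural networks

### 4.1 Setup, assumptions, and initialization

**Assumption 2 (Data and initialization).**

- The columns of $X$ are unit vectors, and $\|Y\|\le\sqrt n$.
- For some integer $t\ge1$, we have $s:=\sigma_{\min}(X^{*t})>0$, and $\phi$ is not a polynomial of degree less than $t$.
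- The entries of $W_0$ are independent $\mathcal N(0,\omega_1^2)$ variables, with $\omega_1>0$.

We use two classical facts. The first is Schur's theorem that an entrywise product of positive semidefinite matrices is positive semidefinite. The second is that the normalized Hermite polynomials, defined by

$$
e^{\tau z-\tau^2/2}=\sum_{k\ge0}H_k(z)\frac{\tau^k}{\sqrt{k!}},
$$

form an orthonormal basis for the standard Gaussian measure and satisfy $zH_k=\sqrt{k+1}\,H_{k+1}+\sqrt k\,H_{k-1}$.

By Assumption 2, we can therefore fix a degree $p\ge t$ such that

$$
c:=\mathbb E_{z\sim\mathcal N(0,1)}\big[\phi(\omega_1z)H_p(z)\big]\ne0 .
$$

We also put $\kappa=L\omega_1$. The numbers $p$, $c$ and $\kappa$ depend only on $\phi$, $t$ and $\omega_1$.

### 4.2 Main results for shallow neural networks

To apply Theorem 1, we need a lower bound on $\mu$. It comes from two lemmas, proved in Appendices B and C.

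**Lemma 1 (Independent rows).** *Let the rows of $F\in\mathbb R^{m\times n}$ be independent copies of a random vector $f$. If $B,\gamma>0$ satisfy*

$$
\mathbb E\,\frac{ff^\top}{B+\|f\|^2}\succeq\gamma I,
$$

*then $\sigma_{\min}(F)^2\ge B/2$ with probability at least $1-4ne^{-\gamma m}$.*

**Lemma 2 (One neuron).** *Under Assumptions 1 and 2, let $f=\phi(\omega_1X^\top g)$ with $g\sim\mathcal N(0,I_{d_0})$. For every $B>0$,*

$$
\mathbb E\,\frac{ff^\top}{B+\|f\|^2}\succeq\frac{c^2s^2}{B+(4p+2)\kappa^2n}\,I .
$$

Combining them with Theorem 1 gives the main theorem; see Appendix D.

**Theorem 2 (Shallow network with gradient descent).** *Let Assumptions 1 and 2 hold. Let $\chi>0$, $\delta\in(0,1)$ and $\ell=\log(9n/\delta)$. Suppose that*

$$
d_1\ge\max\left\{\xi_1\,\ell\,\frac{n}{s^2},\ \ \xi_2\,\ell^2\,\frac{\sigma_{\max}(X)^2\sqrt n}{s^3}\right\}, \tag{5}
$$

*where*

$$
\xi_1=\frac{\max\{(8p+4)\kappa^2,\ 64L^2\chi^2\}}{c^2},\qquad
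\xi_2=\frac{256L^2\chi(1+2\kappa\chi)}{|c|^3}.
$$

*Then, with probability at least $1-\delta$ over $W_0$,*

$$
\mu^2\ge\frac{c^2s^2d_1}{4\ell},\qquad \|F_0\|^2\le4\kappa^2\ell d_1n, \tag{6}
$$

*and every run of gradient descent with $0<\eta\le1/(5\sigma_{\max}(F_0)^2)$ and $\sup_k\sigma_{\max}(V_k)\le\chi$ satisfies (4). Every such run converges exponentially fast to a global minimizer.*

By (6), the deterministic choice $\eta=1/(20\kappa^2\ell d_1n)$ is admissible.

When $V_0$ is Gaussian, the assumption on the trajectory can be removed. The proof is in Appendix E.

**Theorem 3 (No boundedness assumption).** *Let Assumptions 1 and 2 hold, and let $\delta$ and $\ell$ be as above. Let $V_0$ be independent of $W_0$, with independent $\mathcal N(0,\omega_2^2)$ entries and $\omega_2\sqrt{d_1d_2}\le K$. Suppose that*

$$
d_1\ge\xi_3\,\ell^2\,\frac n{s^2},\qquad
\xi_3=\frac{\max\{(8p+4)\kappa^2,\ 1024L^2K^2,\ 256L(1+4\kappa K)\}}{c^2}.
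$$

*Then, with probability at least $1-\delta$, the bounds (6) hold and (4) holds for all $0<\eta\le1/(5\sigma_{\max}(F_0)^2)$.*

### 4.3 Order analysis

We now check that Theorem 2 contains [1, Theorem 3]. The factor $\xi$ in (1) is defined in [1, Appendices E.6–E.7] for $t\ge2$. It is a constant built from $\phi$, $t$, $\omega_1$, the bound $\chi$ on the output layer, and constants that set the confidence level.

**Hypotheses.** In [1], $\phi$ has a bounded derivative, $\phi(0)=0$, the inputs are unit vectors, $\|Y\|\le1$, and $\sigma_{\max}(V_k)\le\chi$ for all $k$. Finiteness of $\xi$ requires the $t$-th Hermite coefficient of $\phi$ to be nonzero, so $\phi$ is not a polynomial of lower degree. These conditions imply ours. We do not use their remaining hypotheses, including $\omega_1\omega_2\lesssim1/\sqrt{d_0d_1}$.

**Width.** We have $s\le1$ and $n=\|X\|^2\le d_0\sigma_{\max}(X)^2$. Hence

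$$
\frac n{s^2}\le\frac{d_0}{\sqrt n}\cdot\frac{\sigma_{\max}(X)^2\sqrt n}{s^3}.
$$

Since $n\simeq d_0^t$ with $t\ge2$, we have $d_0\lesssim\sqrt n$. Thus (5) is a condition of the form (1), with a constant that depends only on $\phi$, $t$, $\omega_1$ and $\chi$. When $\sigma_{\max}(X)\simeq\sqrt{n/d_0}$ and $s\simeq1$, it becomes $d_0d_1=\tilde\Omega(n^{3/2})$.

**Probability.** The failure bound in [1] contains a term $e^{-C\delta_3^2}$, where $\delta_3$ is one of the constants in $\xi$. We may take $\delta$ equal to this term. Any inverse power of $n$ is also allowed, at a logarithmic cost.

**Rate.** Up to a universal constant, our range of learning rates contains that of [1, Theorem 2]. The factor $1-C\eta\mu^2$ per step is also the same.

Finally, suppose that $\omega_1\omega_2\lesssim1/\sqrt{d_0d_1}$ and $d_2\lesssim d_0$. Then Theorem 3 applies with $K\lesssim1$. For $s\simeq1$, it requires $d_0d_1=\tilde\Omega(n^{1+1/t})$. The bound given in [1, Appendix E.7] without the boundedness assumption is $\tilde\Omega(n^{5/3})$.

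## 5 The case $t=1$ and small initialization

**The case $t=1$.** This case is set aside in the proof in [1], and the first term of (5) cannot be dropped for it. Take $X=I_n$ and $Y=I_n/\sqrt n$. Then (1) asks only for width $\tilde\Omega(\sqrt n)$. But the output of the network has rank at most $d_1$, so $h\ge1-d_1/n$ everywhere. This example uses many outputs. For few outputs and $d_1<n$ we make no claim. In that range $\mu=0$, so the argument of [1] gives nothing either.

**Small $\omega_1$.** The expression for $\xi$ in [1] grows like a power of $1/\omega_1$. That power comes from applying a pointwise bound on $\phi(\omega_1z)$ to the smallest eigenvalue of a Gram matrix, a step that is not valid in general. Our constants depend on $\omega_1$ through $p$, $c$ and $\kappa$ instead. For fixed $\omega_1$ the difference is a constant factor. As $\omega_1\to0$, the next example shows that no power suffices.

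Let $\phi$ be smooth, convex and nondecreasing, equal to $z$ for $z\ge-1$, and constant for $z\le-2$. It has bounded first and second derivatives, finite Gaussian $L^2$ norm, and positive Hermite coefficients of degrees $0$ and $2$. It also satisfies the scaling condition of [1], since $\tau|\phi(z)|\le|\phi(\tau z)|\le|\phi(z)|$ for $0<\tau<1$.

Let $X$ have unit columns, rank $d_0<n$, and $\sigma_{\min}(X^{*2})>0$. Let $Y$ be a unit row vector with $YX^\top=0$. For example, take three planar unit vectors with sum zero and equal labels.

**Proposition 1.** *In this setting let $d_1\ge n$. Then $\min h=0$. However, with probability at least $1-nd_1e^{-1/(2\omega_1^2)}$ over $W_0$, every run with sufficiently small $V_0$ and $0<\eta\le1/(5\sigma_{\max}(F_0)^2)$ has $\sigma_{\max}(V_k)\le1$ and $h(\Theta_k)\ge1$ for all $k$.*

The proof is in Appendix F. Thus any width polynomial in $1/\omega_1$ fails with probability close to one, if first $\omega_1$ and then $\omega_2$ is taken small enough. The constant in (1) must be allowed to depend on $\omega_1$ beyond a power law.

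## 6 Conclusions and future work

The subquadratic bound of [1] follows from a lower bound on one singular value and a short induction, and both have elementary proofs. The method relies on the output layer, so it needs $d_1\ge n$. It would be interesting to find an equally short argument for narrower networks, where the hidden layer must do part of the fitting.

## A Proof of Theorem 1

Let $\Delta_k=\|V_{k+1}-V_k\|=2\eta\|R_kF_k^\top\|$. We prove by induction that

$$
\eta\mu r_k\le\Delta_k\le\frac8\mu(r_k-r_{k+1}),\qquad
\|W_{k+1}-W_k\|\le\frac{2a\chi}{\mu}\Delta_k. \tag{7}
$$

The first pair of inequalities gives the rate in (4). Since $2a\chi/\mu\le1/2$, summing (7) gives the bound on the length.

Suppose that (7) holds for all indices below $k$. By (2), telescoping and (3),

$$
\|F_k-F_0\|\le a\cdot\frac{2a\chi}\mu\cdot\frac{8r_0}\mu\le\frac\mu2 .
$$

Hence $\sigma_{\min}(F_k)\ge\mu/2$, so $\|R_kF_k^\top\|\ge\mu r_k/2$ and $\Delta_k\ge\eta\mu r_k$.

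Also $\sigma_{\max}(F_k)\le\frac32\sigma_{\max}(F_0)$, so $A=2\eta F_k^\top F_k$ satisfies $0\preceq A\preceq I$. From $(I-A)^2\preceq I-A$ we get

$$
\|R_k(I-A)\|^2\le r_k^2-2\eta\|R_kF_k^\top\|^2\le r_k^2-\frac\mu2r_k\Delta_k .
$$

It follows that $\Delta_k\le2r_k/\mu$ and $\|R_k(I-A)\|\le r_k-\mu\Delta_k/4$. Both statements are trivial if $r_k=0$.

The matrices $V_k$ and $V_{k+1}$ have operator norm at most $\chi$. Under (a) this is assumed. Under (b) it holds because their distance from $V_0$ is at most $8(r_0-r_k)/\mu+2r_k/\mu\le8r_0/\mu$. So (2) and $\eta r_k\le\Delta_k/\mu$ give the last inequality in (7).

Finally, we split the residual as in [2]:

$$
R_{k+1}=R_k(I-A)+V_{k+1}(F_{k+1}-F_k).
$$

By the triangle inequality and $4a\chi\le\mu$,

$$
r_{k+1}\le r_k-\frac\mu4\Delta_k+\frac{2a^2\chi^2}{\mu}\Delta_k\le r_k-\frac\mu8\Delta_k .
$$

This completes the induction. ∎

## B Proof of Lemma 1

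Let $f_1,\dots,f_m$ be the rows of $F$, and define

$$
Q_j=\Big(I+\frac{f_jf_j^\top}{B}\Big)^{-1}=I-\frac{f_jf_j^\top}{B+\|f_j\|^2},\qquad P=Q_m\cdots Q_1 .
$$

We show that $P$ is small, and that it nearly fixes any vector that $F$ nearly annihilates. For $u\in\mathbb R^n$, put $u_0=u$ and $u_j=Q_ju_{j-1}$.

Since $0\preceq Q_j\preceq I$, we have $\mathbb EQ_j^2\preceq\mathbb EQ_j\preceq(1-\gamma)I$. For fixed $u$, independence gives $\mathbb E\|u_j\|^2\le(1-\gamma)\mathbb E\|u_{j-1}\|^2$. Summing over an orthonormal basis yields $\mathbb E\|P\|^2\le ne^{-\gamma m}$. By Markov's inequality, $\|P\|\le1/2$ except with probability at most $4ne^{-\gamma m}$.

Next, for every $u$ we have $u_j-u_{j-1}=-\langle f_j,u_j\rangle f_j/B$. Therefore

$$
\begin{aligned}
\|u_j-u\|^2-\|u_{j-1}-u\|^2
&\le2\langle u_j-u_{j-1},\,u_j-u\rangle\\
&=\frac2B\langle f_j,u_j\rangle\big(\langle f_j,u\rangle-\langle f_j,u_j\rangle\big)
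\le\frac{\langle f_j,u\rangle^2}{2B},
\end{aligned}
$$

where the last step is $x(y-x)\le y^2/4$. Summing over $j$ gives

$$
\|Fu\|^2\ge2B\,\|u-Pu\|^2 .
$$

If $\|P\|\le1/2$, the right side is at least $B/2$ for every unit vector $u$. ∎

## C Proof of Lemma 2

Let $z_i=\langle x_i,g\rangle$ and $\rho_{ij}=\langle x_i,x_j\rangle$. Given $z_i$, the variable $z_j$ is $\mathcal N(\rho_{ij}z_i,1-\rho_{ij}^2)$. Hence $\mathbb E[e^{\tau z_j-\tau^2/2}\mid z_i]=e^{\tau\rho_{ij}z_i-\tau^2\rho_{ij}^2/2}$, and comparing coefficients of $\tau^p$ gives

$$
\mathbb E[H_p(z_j)\mid z_i]=\rho_{ij}^p\,H_p(z_i).
$$

Fix a unit vector $u\in\mathbb R^n$, and put $T=\sum_iu_iH_p(z_i)$ and $S=\sum_{i,j}u_iu_j\rho_{ij}^p$. The identity above yields

$$
\mathbb E\,T^2=S,\qquad \mathbb E\big[\langle u,f\rangle T\big]=cS .
$$

Moreover $S\ge s^2$, because Schur's theorem and $\rho_{ii}=1$ give

$$
(X^\top X)^{\odot p}-s^2I=\big((X^\top X)^{\odot t}-s^2I\big)\odot(X^\top X)^{\odot(p-t)}\succeq0 .
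$$

Condition on the component of $g$ orthogonal to $x_i$. Then $T$ has the form $\sum_{k\le p}b_kH_k(z_i)$. The Hermite recurrence writes $z_iT$ as a sum of two polynomials, with mean squares at most $(p+1)\sum b_k^2$ and $p\sum b_k^2$. Hence $\mathbb E[z_i^2T^2]\le(4p+2)S$.

Since $\|f\|^2\le\kappa^2\sum_iz_i^2$, the Cauchy–Schwarz inequality now gives

$$
c^2S^2\le\mathbb E\frac{\langle u,f\rangle^2}{B+\|f\|^2}\cdot\mathbb E\big[(B+\|f\|^2)T^2\big]
\le\mathbb E\frac{\langle u,f\rangle^2}{B+\|f\|^2}\cdot\big(B+(4p+2)\kappa^2n\big)S .
$$

Divide by $\big(B+(4p+2)\kappa^2n\big)S$ and use $S\ge s^2$. ∎

## D Proof of Theorem 2

### D.1 Estimating $\mu$ and $\|F_0\|$

Put $B=c^2s^2d_1/(2\ell)$. By (5), $B\ge(4p+2)\kappa^2n$. Lemma 2 then lets us apply Lemma 1 to $F_0$ with $\gamma=c^2s^2/(2B)=\ell/d_1$. This gives the first bound in (6), except with probability at most $4ne^{-\ell}$.

For a nonzero centered Gaussian vector $Z$, the ratio $\|Z\|^2/\mathbb E\|Z\|^2$ is a convex combination of squares of standard normal variables. A standard normal $z$ has $\mathbb Ee^{z^2/4}=\sqrt2$, so Jensen's and Markov's inequalities give

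$$
\Pr\big\{\|Z\|^2>4\ell\,\mathbb E\|Z\|^2\big\}\le\sqrt2\,e^{-\ell}. \tag{8}
$$

Take $Z=W_0X$. Since $\mathbb E\|Z\|^2=\omega_1^2d_1n$ and $\|F_0\|\le L\|Z\|$, we get the second bound in (6). The total failure probability is at most $(4n+\sqrt2)e^{-\ell}\le\delta$.

### D.2 Conclusion

Assume (6). The first term of (5) and $\sigma_{\max}(X)^2\le n$ give

$$
\mu^2\ge16L^2\chi^2n\ge16a^2\chi^2 .
$$

For the initial residual, we use only $\sigma_{\max}(V_0)\le\chi$:

$$
r_0\le\|Y\|+\chi\|F_0\|\le(1+2\kappa\chi)\sqrt{\ell d_1n}.
$$

The second term of (5) then gives

$$
\mu^3\ge\frac{|c|^3s^3d_1}{8\ell^{3/2}}\sqrt{d_1}\ge32a^2\chi(1+2\kappa\chi)\sqrt{\ell d_1n}\ge32a^2\chi r_0 .
$$

So (3) holds, and Theorem 1(a) applies. ∎

## E Proof of Theorem 3

Appendix D.1 applies unchanged and gives (6). On that event,

$$
\mathbb E\big[\|V_0F_0\|^2\mid W_0\big]=\omega_2^2d_2\|F_0\|^2\le4\kappa^2K^2\ell n .
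$$

Apply (8) to $V_0$ and, conditionally on $W_0$, to $V_0F_0$. With total failure probability at most $(4n+3\sqrt2)e^{-\ell}\le\delta$, we obtain (6) together with

$$
\|V_0\|\le2K\sqrt\ell,\qquad r_0\le(1+4\kappa K)\,\ell\sqrt n .
$$

The width condition gives $\mu^2\ge\max\{256L^2K^2,\,64L(1+4\kappa K)\}\,\ell n$. Since $a\le L\sqrt n$, it follows that $8a\|V_0\|\le\mu$ and $64ar_0\le\mu^2$.

Set $\chi=\|V_0\|+8r_0/\mu$. Then $4a\chi\le\mu$ and $32a^2\chi r_0=(4a\chi)(8ar_0)\le\mu^3$, so Theorem 1(b) applies. ∎

## F Proof of Proposition 1

By Lemma 2, the vectors $\phi(X^\top w)$, $w\in\mathbb R^{d_0}$, span $\mathbb R^n$. So $n$ neurons can fit $Y$, and $\min h=0$.

Let $\mathcal U$ be the open set of matrices $W$ for which every entry of $WX$ exceeds $-1$. By a union bound, $W_0\in\mathcal U$ with the stated probability. For $W\in\mathcal U$, the condition $YX^\top=0$ gives

$$
h(\Theta)=\|VW\tilde X\|^2+1,\qquad \tilde X=(XX^\top)^{1/2}.
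$$

Consider the auxiliary problem with identity activation, inputs $\tilde X$ and zero labels. For this problem, $\mu=\sigma_{\min}(W_0\tilde X)>0$ almost surely. The admissible learning rates are unchanged, because $\sigma_{\max}(W_0\tilde X)=\sigma_{\max}(W_0X)$.

As $V_0\to0$ with $W_0$ fixed, the auxiliary residual $r_0$ and $\chi=\sigma_{\max}(V_0)+8r_0/\mu$ both tend to zero. So Theorem 1(b) applies for small $V_0$, and the auxiliary trajectory has length at most $12r_0/\mu\to0$.

For small enough $V_0$, this trajectory therefore keeps $W_k\in\mathcal U$ and $\sigma_{\max}(V_k)\le1$. The two losses have the same gradient there, so it is also the trajectory of gradient descent on $h$. Along it, $h\ge1$. ∎
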